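# Approximation Thresholds for Price-Fair Static Policies in Vehicle Sharing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

For a network with $N$ locations and $K$ vehicles, Kim (2026) (hereafter, the notes) constructs a price-fair static policy whose guaranteed share of the best fair static revenue tends to zero as $N/K$ grows. We determine the best share that can be guaranteed efficiently, up to an arbitrarily small additive error. Section 1 shows that the loss is governed by the number $m\le N$ of separate zones into which a fair policy can split the network. Under regular demand, a one-parameter family of convex programs attains a share $\rho_K(m)\ge\max\{K/(2K-1),\,1/(1+\sqrt{m/K})\}$, with $\rho_K(1)=1$. Whenever $m<K$, this strictly exceeds the constant that Elmachtoub and Shi (2026) obtain, without fairness, against dynamic pricing. Section 2 shows that for all $K,m\ge2$ any larger share is NP-hard to attain, already under linear demand. Section 3 treats origin-based fairness, which the notes leave open. Under linear demand, and unless $\mathrm P=\mathrm{NP}$, the best share for each fixed $K$ is exactly $1/K$. It returns to $\rho_K(m)$ if the platform may randomize among fair price lists.

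**Notation.** Customers for an arc $(i,j)\in\mathcal A\subseteq[N]\times[N]$ arrive in a Poisson stream of rate $\Lambda_{ij}>0$ and accept the price $p_{ij}$ with probability $\bar F_{ij}(p_{ij})$. We write $\lambda_{ij}:=\Lambda_{ij}\bar F_{ij}(p_{ij})$ and $\lambda_i:=\sum_j\lambda_{ij}$. An arc is *open* if $\lambda_{ij}>0$, and an *origin* is a location with an outgoing arc. Demand is *linear* if $\bar F_{ij}(p)=(1-p/b_{ij})^+$. The vector of $n$ ones is $\mathbf 1_n$.

## 1 A guarantee in terms of zones

The notes study the fair pricing problem of Elmachtoub and Kim (2026) on a general network. Their Theorem 3.3 guarantees the share

$$\max\Big\{\frac K{N+K-1+\bar\nu},\ 1-\sqrt{\frac NK}\Big\}\tag{1.1}$$

of the best fair static revenue, where $\bar\nu$ bounds the mean number of vehicles in transit. Without fairness, bounds of this kind are due to Waserhole and Jost (2016), Banerjee et al. (2022), and Benjaafar and Shen (2023).

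The closest work is Elmachtoub and Shi (2026), who also impose no fairness. They prove a tight guarantee $\gamma_K(N)\ge K/(K+\min\{K-1,\sqrt{KN}\})$ for static against dynamic pricing. They also show that one convex program finds the best static policy whose routing is *strongly connected*.

The benchmark of the notes is not limited to such policies. The platform may cut the network into parts and give each part its own vehicles. We combine the program of Elmachtoub and Shi with the price windows of the notes and determine exactly how much it can lose to policies that split the fleet. Proofs are in Appendix A.

### 1.1 Model

We use the model of the notes. A customer who accepts takes a waiting vehicle, and is lost if there is none. Trip durations are independent, with a law that depends only on the pair $(i,j)$ and has mean $\tau_{ij}\in(0,\infty)$. When any trip ends at $i$, the vehicle continues empty to $j\ne i$ with probability $\theta_{ij}$, at cost $c_{ij}\ge0$, and otherwise waits at $i$. The revenue $\mathcal R_K(p,\theta)$ is the long-run expected rate of fares minus costs, under the best initial placement of the vehicles at locations or at the start of trips.

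The normalized prices $p_{ij}/d_{ij}$ must lie in $[0,p_{\max}]$, where $d_{ij}>0$ and $p_{\max}>0$ are given. The fairness level $\alpha$ fixes a width $W=W_\alpha\in[0,p_{\max}]$, which is $0$ at $\alpha=1$. Prices are *$\alpha$-fair* if all normalized prices lie in one *window* $[\bar p-W,\bar p]$ with $\bar p\in[W,p_{\max}]$. The supremum of $\mathcal R_K$ over $\alpha$-fair policies is $\mathcal R^*_K(\alpha)$.

**Assumption 1.1.**

(a) Each $\bar F_{ij}$ is continuous, nonincreasing, positive at $0$, and strictly decreasing where it is positive.

(b) Each $r_{ij}(q):=q\bar F_{ij}^{-1}(q)$ is concave on $[\bar F_{ij}(d_{ij}p_{\max}),\bar F_{ij}(0)]$.

**Zones.** Under a static policy, the route of a vehicle is a finite Markov chain whose nodes are the locations, the loaded trips, and the empty trips. A location with $\lambda_i=0$ is absorbing. A *zone* is a closed communicating class that contains a loaded trip. Its *territory* is the set of locations at which its trips end.

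What follows a trip depends only on where the trip ends, so distinct zones have disjoint territories. Hence a policy has at most $N$ zones, and the number can be far smaller. If every origin has an arc that no admissible price closes into a common set of $m$ hubs, then every territory contains a hub and there are at most $m$ zones. Under exponential or logistic demand no arc can be closed.

### 1.2 Reformulation

A *load* is a pair $\ell=(w,\nu)$, where $w$ is a nonnegative vector of any finite length and $\nu\ge0$. Define

$$\sum_{j\ge0}Z_j(\ell)\,t^j:=e^{\nu t}\prod_i\frac1{1-w_it},\qquad Q_j(\ell):=\frac{Z_j(\ell)}{Z_{j-1}(\ell)},\qquad Q_j(0):=0 .$$

Thus $1/Q_j$ is the throughput of a closed network with $j$ vehicles. Loads are merged by $(w,\nu)\oplus(w',\nu'):=((w,w'),\nu+\nu')$, which convolves their sequences $Z$.

A *plan* $x=(p,\Pi,y)$ consists of admissible prices, weights $\Pi_i\ge0$, and empty flows $y_{ij}\ge0$ for $i\ne j$, subject to the balance equations

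$$\eta_i:=\sum_j(\Pi_j\lambda_{ji}+y_{ji})=\Pi_i\lambda_i+\sum_jy_{ij}\qquad(i\in[N]).$$

Its value and its load are

$$f(x):=\sum_{i,j}(\Pi_i\lambda_{ij}p_{ij}-c_{ij}y_{ij}),\qquad \ell(x):=(\Pi,\nu),\quad \nu:=\sum_{i,j}\tau_{ij}(\Pi_i\lambda_{ij}+y_{ij}).$$

Plans with the same prices are added and scaled through $(\Pi,y)$. The *policy of a plan* posts $p$ and uses $\theta_{ij}=y_{ij}/\eta_i$, read as $0$ when $\eta_i=0$. Let

$$G_K(\bar p):=\max\big\{f(x):\ x\text{ is a plan with prices in the window of }\bar p,\ \ Q_K(\ell(x))\le1\big\},\tag{1.2}$$

and let $G_K^*(\alpha):=\max_{\bar p}G_K(\bar p)$.

Under Assumption 1.1, problem (1.2) is a convex program in $(z,\Pi,y)$, where $z_{ij}:=\Pi_i\bar F_{ij}(p_{ij})$. Indeed, balance and $\nu$ become linear, and the window becomes

$$\bar F_{ij}(d_{ij}\bar p)\,\Pi_i\le z_{ij}\le\bar F_{ij}(d_{ij}(\bar p-W))\,\Pi_i .$$

The fares $\Lambda_{ij}\Pi_ir_{ij}(z_{ij}/\Pi_i)$ are perspectives of concave functions, and $Q_K$ is convex by Lemma A.1.

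### 1.3 Result

A zone with $k$ vehicles realizes a load with $Q_k=1$. This leads to the *merging factor* $\rho_K(m)$, defined by

$$\frac1{\rho_K(m)}:=\sup\Big\{Q_K(\ell_1\oplus\dots\oplus\ell_n):\ n\le m,\ \ k_1+\dots+k_n=K,\ \ Q_{k_r}(\ell_r)\le1\ \text{for all }r\Big\},\tag{1.3}$$

where the $k_r$ are positive integers. In this notation the constant of Elmachtoub and Shi is $\gamma_K(n)=1/Q_K(\mathbf 1_n,K-n)$ for $0\le n\le K$, and $\gamma_K(n)=\gamma_K(K)$ for $n>K$.

**Proposition 1.2 (The merging factor).** *The function $\gamma_K$ is nonincreasing, and:*

*(i) $\rho_K(1)=1$, and $\rho_K(m)=\gamma_K(m)=K/(2K-1)$ for $m\ge K$.*

*(ii) $\gamma_K(m)<\rho_K(m)\le\gamma_K(m-1)$ for $1\le m<K$.*

*(iii) For $2\le m\le K$,*
$$\frac K{K+\sqrt{mK}}\le\rho_K(m)\le\frac{K+1}{K+\sqrt{(m-2)K}} .$$

We have no closed form for $2\le m<K$. By (iii), however, $1/\rho_K(m)-1$ is asymptotic to $\sqrt{m/K}$ as $m\to\infty$, uniformly in $K\ge m$.

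**Theorem 1.3 (Guarantee in terms of zones).** *Let Assumption 1.1(a) hold, and suppose that no $\alpha$-fair policy has more than $m$ zones. The policy $(p^H,\theta^H)$ of a plan attaining $G^*_K(\alpha)$ is $\alpha$-fair, and*

$$\rho_K(m)\,\mathcal R^*_K(\alpha)\ \le\ G^*_K(\alpha)\ \le\ \mathcal R_K(p^H,\theta^H)\ \le\ \mathcal R^*_K(\alpha).$$

The hypothesis always holds with $m=N$, and the program does not use $m$. The proof shows that it is also enough for one optimal policy to have at most $m$ zones.

The lower bounds of the notes are retained. Take the optimal solution of their relaxation, with value $J^*_K(\alpha)$, and set $\Pi_i=0$ wherever it sells no rides. The result is a plan with $Q_K=1/\omega_K$, where $\omega_K$ is their scaling factor. Multiplying this plan by $\omega_K$ gives $G^*_K(\alpha)\ge\omega_KJ^*_K(\alpha)$.

For example, take $K=1000$, $N=10000$, and four hubs. Then (1.1) is below $0.1$ and $\gamma_K(N)$ is about $0.5$, whereas $\rho_K(4)>0.94$. This does not conflict with the tightness of $\gamma_K(N)$, which concerns a dynamic benchmark.

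At the two extremes the theorem carries results of Elmachtoub and Shi over to fair prices, namely exact optimality at $m=1$ and the constant $K/(2K-1)$ at $m\ge K$. What is new is the factor for the values of $m$ in between, and its optimality for every $m$ (Section 2).

### 1.4 Searching over windows

Let $\mathcal F_{ij}(h)$ be the largest change of $\bar F_{ij}$ between admissible prices at distance at most $d_{ij}h$. Let $c_{\max}$ and $\tau_{\max}$ be the largest cost and the largest mean duration, and put $\bar J:=p_{\max}\sum_{\mathcal A}\Lambda_{ij}d_{ij}$ and

$$\mathcal E(h):=\sum_{\mathcal A}\Lambda_{ij}\big[d_{ij}h+(d_{ij}p_{\max}+c_{\max}+2\bar J\tau_{\max})\,\mathcal F_{ij}(h)\big].$$

Then $\mathcal E(h)\to0$ as $h\downarrow0$, and $\mathcal E(h)=O(h)$ for Lipschitz demand.

Our statements about running time concern linear demand with rational data. Let $B$ be the largest numerator or denominator in the data. An *efficient $\rho$-approximation* takes an instance and a tolerance $\varepsilon>0$, runs in time polynomial in $N$, $K$, $B$, and $1/\varepsilon$, and returns a fair policy whose revenue is at least $\rho$ times the best fair revenue, minus $\varepsilon$. An ordinary polynomial-time approximation algorithm is efficient in this sense, so our lower bounds apply to it as well.

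**Corollary 1.4 (Grid search).** *Let Assumption 1.1 hold and let $m$ be as in Theorem 1.3. Let $\Gamma$ be a grid on $[W,p_{\max}]$ that contains both endpoints and has mesh at most $h$.*

*(a) Solving (1.2) at each point of $\Gamma$ gives an $\alpha$-fair policy with revenue at least $\rho_K(m)\mathcal R^*_K(\alpha)-\mathcal E(h)$. Under linear demand this yields an efficient $\rho_K(m)$-approximation.*

*(b) At most $2^NK|\Gamma|$ convex programs and a dynamic program over subsets of $[N]$ give an $\alpha$-fair policy with revenue at least $\mathcal R^*_K(\alpha)-N\mathcal E(h)$.*

## 2 The guarantee cannot be improved

Program (1.2) makes no attempt to find a good division into zones, and Corollary 1.4(b) finds one only by exhaustive search. One might hope that an efficient method recovers at least part of the gain from splitting. In the worst case none does. The proof is in Appendix B.

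**Theorem 2.1 (Matching hardness).** *Fix $K\ge2$, $m\ge2$, $\rho>\rho_K(m)$, and a rational $W\in[0,1]$. Unless $\mathrm P=\mathrm{NP}$, there is no efficient $\rho$-approximation for the instances with $K$ vehicles and window width $W$ in which every static policy has at most $m$ zones. This holds even if $p_{\max}=1$, every arc has $d_{ij}=1$ and $\bar F_{ij}(p)=(1-p/2)^+$, and all trips have the same mean duration.*

With Corollary 1.4(a), this identifies $\rho_K(m)$ as the exact approximation threshold under linear demand. When the number of zones is unrestricted, the threshold is $K/(2K-1)$. In particular, the tractability of optimal static pricing over strongly connected policies does not extend to all static policies in this model. The instances use repositioning costs that violate the triangle inequality, which the model permits.

## 3 Origin-based price fairness

### 3.1 Model

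For an origin $i$ let $T_{ij}:=\Lambda_{ij}/\sum_k\Lambda_{ik}$ and $u_i(p):=\sum_jT_{ij}p_{ij}/d_{ij}$. Prices are *origin-fair* if $|u_i(p)-u_k(p)|\le W$ for all origins $i$ and $k$. Let $\mathcal R^{\mathrm o*}_K(\alpha)$ be the best revenue with such prices. The notes extend (1.1) to this constraint when demand is linear and prices are capped at $b_{ij}$. They leave open whether a tractable relaxation exists in other cases.

The answer depends on whether the platform may randomize. A *lottery policy* shows each customer at $i$ a price list $(p_{ij})_j$ drawn independently from a fixed distribution with finite support. It is *fair* if every combination of lists from the supports is origin-fair. Fairness is thus required of every realization.

### 3.2 Result

Proofs are in Appendix C.

**Theorem 3.1 (Guarantees).** *Let Assumption 1.1(a) hold, and suppose that no origin-fair policy has more than $m$ zones. For an integer $n\ge N$ put $h_n:=(N+2)p_{\max}/(n\min_{\mathcal A}T_{ij})$.*

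*(a) At most $n$ convex programs give a fair lottery policy with revenue at least $\rho_K(m)\mathcal R^{\mathrm o*}_K(\alpha)-\mathcal E(h_n)$.*

*(b) At most $n+1$ linear programs give an origin-fair policy without lotteries whose revenue is at least $\mathcal R^{\mathrm o*}_K(\alpha)/\min\{K,N+1\}-\mathcal E(h_n)$.*

*The numbers of variables and constraints are polynomial in $N$ and $n$. Under linear demand both methods are efficient.*

Neither part needs regular demand or the cap at $b_{ij}$. The factor in (b) is weak, but it cannot be improved.

**Theorem 3.2 (Matching hardness).** *Consider origin-based fairness with linear demand and $\alpha=1$, and suppose that $\mathrm P\ne\mathrm{NP}$.*

*(a) For fixed $K,m\ge2$ and $\rho>\rho_K(m)$, there is no efficient $\rho$-approximation for instances with at most $m$ zones, even if it may return a lottery policy.*

*(b) Without lotteries, there is no efficient $\rho$-approximation for any fixed $K\ge2$ and $\rho>1/K$. For any fixed $\kappa>0$, there is no efficient $N^{\kappa-1}$-approximation for instances with $K=N^2$.*

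On instances with $K=N^2$ the bound (1.1) tends to one. So without the cap and without lotteries, no efficient method has a guarantee of that form unless $\mathrm P=\mathrm{NP}$.

# Appendices

## A Proofs for Section 1

### A.1 Loads

The first two lemmas are known, and we prove them for completeness. Convexity of the reciprocal throughput goes back at least to Kenevan and von Mayrhauser (1984). The sample-path argument below follows Shanthikumar and Yao (1991).

**Lemma A.1 (Properties of $Q_j$).**

*(i) $Q_j$ is continuous, homogeneous of degree one, nondecreasing, and convex in $(w,\nu)$. In particular it is subadditive.*

*(ii) $Q_j(\ell)$ is nonincreasing in $j$, and $jQ_j(\ell)$ is nondecreasing in $j$.*

*(iii) $\max\{\max_iw_i,\ (\sum_iw_i+\nu)/j\}\le Q_j(w,\nu)\le\sum_iw_i+\nu/j$.*

*Proof.* Each $Z_j$ is a homogeneous polynomial of degree $j$ that is positive at nonzero loads. This gives homogeneity and continuity. Replacing $\nu$ by many equal entries of $w$ with sum $\nu$ changes each $Z_j$ arbitrarily little. For the rest of (i) and the first claim of (ii) we may therefore take $\nu=0$ and $w\in(0,\infty)^n$ with $n\ge2$.

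Place $j$ jobs at the first of $n$ first-come-first-served servers arranged in a cycle. Let the $t$-th service at server $i$ last $w_i\xi_{it}$, where the $\xi_{it}$ are independent unit exponentials. The departure times satisfy

$$D_i(t)=\max\{D_i(t-1),D_{i-1}(t)\}+w_i\xi_{it},\qquad D_0(t):=D_n(t-j),$$

with $D_i(t)=0$ for $t\le0$. By induction, each $D_i(t)$ is convex and nondecreasing in $w$, and nonincreasing in $j$. The throughput of this network is $1/Q_j(w,0)$ (Gordon and Newell, 1967), so $D_n(t)/t\to Q_j(w,0)$ almost surely. All three properties pass to the limit.

Next, $j!\,Z_j(w,\nu)$ is the $j$-th moment of $\nu+\sum_iw_i\xi_{i1}$. By the Cauchy–Schwarz inequality, the ratio $jQ_j$ of consecutive moments is nondecreasing.

Finally, $Q_1=\sum_iw_i+\nu$. A load whose only nonzero entry is $w_i$ has $Q_j=w_i$, and $Q_j(0,\nu)=\nu/j$. So (iii) follows from (i) and (ii). □

For positive sequences $a,a'$ with $a_0=a'_0=1$, write $a\preceq a'$ if $a_j/a_{j-1}\le a'_j/a'_{j-1}$ for all $j\ge1$. Terms with a negative index are zero, and $*$ denotes convolution.

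**Lemma A.2 (Comparison, cf. Shanthikumar and Yao, 1986).** *Let $a\preceq a'$ and $g=Z(\ell)$. Then*
$$\frac{(a*g)_K}{(a*g)_{K-1}}\le\frac{(a'*g)_K}{(a'*g)_{K-1}},$$
*and the inequality is strict if $\ell\ne0$ and $a_K<a'_K$.*

*Proof.* The case $\ell=0$ is the hypothesis. Otherwise, after clearing denominators, the right side minus the left side is

$$\sum_{0\le i<j\le K}(a_ia'_j-a_ja'_i)\,(g_{K-j}\,g_{K-1-i}-g_{K-i}\,g_{K-1-j}).$$

The first factor is nonnegative because $a\preceq a'$, and the second by Lemma A.1(ii). The term $(i,j)=(0,K)$ equals $(a'_K-a_K)g_{K-1}$. □

*Proof of Proposition 1.2.* Since $Z(0,1)\preceq Z(1,0)$, Lemma A.2 shows that $\gamma_K$ is nonincreasing. Also $Q_K(\mathbf 1_n,0)=(n+K-1)/K$, so $\gamma_K(K)=K/(2K-1)$. That $\rho_K(1)=1$ is immediate from (1.3).

*Lower bound.* Let $A^k$ be the sequence with $A_0^k=1$ and $A^k_j/A^k_{j-1}=\max\{1,k/j\}$. If $\ell\ne0$ and $Q_k(\ell)\le1$, parts (ii) and (iii) of Lemma A.1 give

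$$Z(\ell)\preceq A^k\preceq Z(1,k-1).\tag{A.1}$$

In (1.3) we may assume that all loads are nonzero, since the vehicles of a zero load can be given to another load. Replace each $\ell_r$ in turn by $(1,k_r-1)$. By Lemma A.2,

$$Q_K(\ell_1\oplus\dots\oplus\ell_n)\le Q_K(\mathbf 1_n,K-n)\le1/\gamma_K(m).$$

*Strictness.* Let $m<K$. For $k\ge2$ we have $Q_k(1,k-1)>1$, because $Z_k-Z_{k-1}=(k-1)^k/k!$ at this load. In particular $1/\gamma_K(m)>1$, which settles the case $n=1$.

If $2\le n\le m$, we may assume $k_1\ge2$. Replace $\ell_2,\dots,\ell_n$ as above, and then replace $Z(\ell_1)$ by $A^{k_1}$. This gives an upper bound that depends only on $(n,k_1)$. The second comparison in (A.1) is strict at index $k_1\le K$, so by Lemma A.2 this bound is strictly below $1/\gamma_K(n)\le1/\gamma_K(m)$. There are finitely many pairs $(n,k_1)$, so $\rho_K(m)>\gamma_K(m)$.

*Upper bound.* For $m\le K$, take $m-1$ loads $(1,0)$ with one vehicle each, and the load $(0,K-m+1)$ with the remaining vehicles. This shows $\rho_K(m)\le\gamma_K(m-1)$. For $m\ge K$, taking $K$ loads $(1,0)$ shows $\rho_K(m)\le\gamma_K(K)$. Parts (i) and (ii) follow.

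*Explicit bounds.* Let $K\ge2$ and $1\le n\le K$, and consider the load $(\mathbf 1_n,K-n)$. Differentiating its generating function gives

$$(j+1)Q_{j+1}=j+K-(K-n)/Q_j\qquad(j\ge1).$$

Take $j=K-1$, put $X:=KQ_K$, and use $(K-1)Q_{K-1}\le X$. Then $X^2-(2K-1)X+(K-n)(K-1)\le0$, so

$$X\le K-\tfrac12+\sqrt{n(K-1)+\tfrac14}\le K+\sqrt{nK}.$$

This recovers the explicit bound of Elmachtoub and Shi on $\gamma_K(n)$.

Now take $j=K$ and use $Q_{K+1}\le Q_K$. Then $(K+1)Q_K^2-2KQ_K+K-n\ge0$. The smaller root is below $1\le Q_K$, so $Q_K\ge(K+\sqrt{(n-1)K+n})/(K+1)$. Part (iii) follows from the first estimate at $n=m$ and the second at $n=m-1$. □

### A.2 Policies and plans

**The product form.** We use the following classical result (Gordon and Newell, 1967; Baskett et al., 1975; Barbour, 1976). Let $C$ be a closed class other than an absorbing location, and let $v>0$ be an invariant measure of the routing on $C$. Define the load $\ell_C$ by $w_i=v_i/\lambda_i$ for the locations in $C$ and $\nu=\sum_ev_e\tau_e$ over the trips $e$ in $C$. If $k$ vehicles circulate in $C$, then from any starting state each node $e$ is visited at the long-run rate

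$$v_e\,Z_{k-1}(\ell_C)/Z_k(\ell_C).\tag{A.2}$$

**Lemma A.3 (From a policy to plans).** *Fix a static policy $(p,\theta)$.*

*(i) $\mathcal R_K(p,\theta)$ is the largest total revenue over the allocations of the $K$ vehicles to closed classes. For rational rates, probabilities, fares, costs, and mean durations, it can be computed in time polynomial in $K$ and their encoding length.*

*(ii) There are distinct zones $C_1,\dots,C_n$, with $n\ge0$, positive integers $k_r$ with $\sum_rk_r\le K$, and plans $x^r=(p,\Pi^r,y^r)$ such that*
$$Q_{k_r}(\ell(x^r))=1\quad\text{and}\quad\mathcal R_K(p,\theta)\le\sum_rf(x^r).$$
*The plan $x^r$ has positive weight or flow only on nodes of $C_r$. In particular, $y^r_{ij}>0$ only if $\theta_{ij}>0$.*

*Proof.* (i) Serve waiting vehicles in their order of arrival, which does not affect revenue. Almost surely every vehicle enters a closed class in finite time, and the classes then evolve separately. So revenue per unit time converges to the revenue of a random allocation.

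The convergence also holds in mean. Indeed, the number of trips that one vehicle starts on one pair is at most one plus a renewal count, so trips per unit time are bounded in $L^2$. Every placement therefore earns an average of the revenues of allocations, and every allocation is realized by a placement.

To compute the maximum, solve the linear equations for $v$ in each class, evaluate (A.2) for each $k\le K$, and allocate the vehicles by dynamic programming.

(ii) A closed class that is not a zone earns at most zero. Let $C_1,\dots,C_n$ be the zones that receive $k_r\ge1$ vehicles in a best allocation. For $C=C_r$, obtain $\Pi^r$ and $y^r$ by dividing the $w_i$ and the measures $v_e$ of the empty trips by $Q_{k_r}(\ell_C)$. By (A.2), $\Pi^r_i\lambda_{ij}$ and $y^r_{ij}$ are the long-run rates of the loaded and empty trips in $C$. So $x^r$ is balanced, and $f(x^r)$ is the revenue of the zone. Its load is $\ell_C/Q_{k_r}(\ell_C)$, up to zero entries, and homogeneity gives $Q_{k_r}(\ell(x^r))=1$. □

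The next two lemmas adapt Proposition C.4 and Lemma C.6 of the notes.

**Lemma A.4 (From a plan to a policy).** *If a plan $x$ has $f(x)\ge0$ and $Q_K(\ell(x))\le1$, then its policy earns at least $f(x)$. If $f(x)>0$, it does so with all vehicles placed on nodes that carry positive flow in $x$.*

*Proof.* Give measure $\Pi_i\lambda_i$ to location $i$, measure $\Pi_i\lambda_{ij}$ to the loaded trip $(i,j)$, and measure $y_{ij}$ to the empty trip $(i,j)$. By balance, this measure is invariant for the routing. If it vanishes, then $f(x)=0$ and $\theta=0$, and the claim is clear.

Otherwise its support is a union of closed classes $C$, none of which is an absorbing location. Their merged load $\ell:=\bigoplus_C\ell_C$ is $\ell(x)$ with some entries deleted, so $Q_K(\ell)\le1$. Let $f_C$ be the part of $f(x)$ that comes from the trips in $C$. By (A.2), an allocation $(k_C)$ earns $\sum_Cf_C\,Z_{k_C-1}(\ell_C)/Z_{k_C}(\ell_C)$.

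Average over the allocations with the weights $\prod_CZ_{k_C}(\ell_C)/Z_K(\ell)$, which sum to one. The coefficient of each $f_C$ becomes $Z_{K-1}(\ell)/Z_K(\ell)$. So some allocation earns at least $f(x)/Q_K(\ell)\ge f(x)$. □

Write $\Psi(w,\nu):=\sum_iw_i+\nu/K$. By Lemma A.1(iii), $Q_K\le\Psi$.

**Lemma A.5 (Changing prices).** *Let $x$ be a plan with $Q_K(\ell(x))\le1$, and let $p'$ be admissible with $|p'_{ij}-p_{ij}|\le d_{ij}h$. Then some plan with prices $p'$ has $Q_K\le1$ and value at least $f(x)-\mathcal E(h)$. If $p'\ge p$, this plan puts flow only on pairs that carry flow in $x$. The same holds with $\Psi$ in place of $Q_K$.*

*Proof.* By Lemma A.1(iii), $\Pi_i\le1$. If we keep $\Pi$, the loaded flow on $(i,j)$ changes by some $\delta_{ij}$ with $|\delta_{ij}|\le\Lambda_{ij}\mathcal F_{ij}(h)$. For $i\ne j$, restore balance by adding $|\delta_{ij}|$ to $y_{ij}$ if $\delta_{ij}<0$, and to $y_{ji}$ if $\delta_{ij}>0$. The second case does not occur when $p'\ge p$.

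The value falls by at most $\sum_{\mathcal A}[\Lambda_{ij}d_{ij}h+(d_{ij}p_{\max}+c_{\max})|\delta_{ij}|]$. The quantity $\nu$ rises by at most $\sigma:=2\tau_{\max}\sum_{\mathcal A}|\delta_{ij}|$, so by subadditivity $Q_K$ and $\Psi$ rise by at most $\sigma$. Dividing the plan by $1+\sigma$ restores the constraint. This costs at most $\bar J\sigma$, because the value is at most $\bar J$. □

### A.3 The guarantee

*Proof of Theorem 1.3.* By Lemma A.1, the plans with $\alpha$-fair prices and $Q_K\le1$ form a compact set. It contains a zero plan, so $G^*_K(\alpha)$ is attained and nonnegative. Lemma A.4 gives the second inequality, and the third holds because the prices are fair.

For the first inequality, apply Lemma A.3(ii) to an $\alpha$-fair policy with at most $m$ zones. If $n=0$, its revenue is at most zero. Otherwise put $x:=\sum_rx^r$. The weights $\Pi^r$ have disjoint supports, so $\ell(x)=\bigoplus_r\ell(x^r)$ up to zero entries and order. Increase $k_1$ until $\sum_rk_r=K$, which keeps $Q_{k_1}(\ell(x^1))\le1$. By (1.3), $Q_K(\ell(x))\le1/\rho_K(m)$. Hence $\rho_K(m)\,x$ is feasible for (1.2) at a window containing the prices, and

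$$G^*_K(\alpha)\ge\rho_K(m)f(x)\ge\rho_K(m)\,\mathcal R_K(p,\theta).\qquad\square$$

*Proof of Corollary 1.4.* (a) Move an optimal window up to the nearest grid point, and raise all normalized prices by the same amount. Lemma A.5 gives $\max_\Gamma G_K\ge G^*_K(\alpha)-\mathcal E(h)$. Now apply Theorem 1.3 and Lemma A.4.

Under linear demand $\mathcal F_{ij}(h)\le d_{ij}h/b_{ij}$, so a grid of polynomial size makes $\mathcal E(h)\le\varepsilon/2$. At each grid point, maximize $f-\bar J(Q_K-1)^+$ over the rational polytope in $(z,\Pi,y)\ge0$ defined by balance, the window, $\Pi_i\le1$, and $\nu\le K$. This function is concave and polynomially bounded, and it can be evaluated exactly in polynomial time. The ellipsoid method therefore finds an $\varepsilon/2$-optimal point in polynomial time (Grötschel et al., 1988, Section 4.3).

The polytope contains the feasible set of (1.2). Dividing any of its points by $\max\{1,Q_K\}$ gives a feasible plan whose value is at least the penalized value, since $f\le\bar J$. If the resulting value is negative, use the zero plan.

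(b) For $S\subseteq[N]$ and $k\le K$, let $G^S_k(\bar p)$ be the value of (1.2) with $k$ vehicles and with all weights and flows confined to $S$. The added constraints are linear in $(z,\Pi,y)$. Let $D(\bar p)$ be the largest sum $\sum_rG^{S_r}_{k_r}(\bar p)$ over disjoint sets $S_r$ and counts with $\sum_rk_r\le K$. A dynamic program over subsets computes it.

Apply Lemma A.3(ii) to a fair policy, take the $S_r$ to be the territories, and move the window up to the grid. Lemma A.5, applied to each of the at most $N$ plans, gives $\mathcal R^*_K(\alpha)\le\max_\Gamma D+N\mathcal E(h)$.

Conversely, take a family attaining $D(\bar p)>0$. Drop its parts of value zero and give all spare vehicles to one remaining part. At the locations in $S_r$ use the policy of the $r$-th plan, and elsewhere use any prices in the window. The parts do not interact, so by Lemma A.4 this policy earns at least $D(\bar p)$. If $D(\bar p)=0$, take $\theta=0$. □

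## B Proofs for Section 2

We reduce from 3-SAT. The demand rates come from a supporting hyperplane of $Q_K$ at a nearly extremal configuration in (1.3), and the formula decides whether its parts can be kept separate. The gadget is of the kind used for disjoint connected subgraphs by van 't Hof et al. (2009).

*Proof of Theorem 2.1.* We may assume $\rho\le1$.

*Step 1: constants.* Choose nonzero loads and counts $k_1,\dots,k_n$ in (1.3) whose merged load has $Q_K>1/\rho$. Then $2\le n\le m$. Approximate each load by a load $(w^r,0)$ with positive rational entries, and rescale it so that $Q_{k_r}(w^r,0)=1$. By continuity and monotonicity we can arrange that

$$\beta:=Q_K(w,0)>1/\rho,\qquad w:=(w^1,\dots,w^n).$$

Let $a$ be the gradient of $Q_K(\cdot,0)$ at $w$, which is rational. Convexity and homogeneity give

$$a\cdot w=\beta,\qquad a\cdot\Pi\le Q_K(\Pi,0)\quad\text{for all }\Pi\ge0.\tag{B.1}$$

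Differentiating the generating function gives

$$\frac{a_iw_i}\beta=\sum_{j=1}^Kw_i^j\Big(\frac{Z_{K-j}}{Z_K}-\frac{Z_{K-1-j}}{Z_{K-1}}\Big).$$

Every term is nonnegative by Lemma A.1(ii), and the last is positive, so $a_i>0$. Fix a rational $\tau>0$ with $\rho\beta/(1+3\tau\beta)>1$. None of these constants depends on the formula.

*Step 2: the network.* Create one origin for each entry of $w$, and call the origins that belong to $w^r$ *group $r$*. For each pair $r<r'$ create a separate gadget, with one location for each variable, one for each clause, and one for each of the two literals of every variable. The variable locations of this gadget are *entrances* of group $r$, and its clause locations are entrances of group $r'$. Let $E_r\ne\emptyset$ be the set of all entrances of group $r$.

Each origin $i$ of group $r$ has an arc of rate $2a_i/|E_r|$ to every location in $E_r$, and there are no other arcs. Demand, $d_{ij}$, and $p_{\max}$ are as in the theorem, and all trips have mean $\tau$. The following empty moves are free:

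- from a variable location to either of its literals in the same gadget;
- from a clause location to any of its literals in the same gadget;
- from a literal location to any origin.

Every other move costs $M:=\max_r|E_r|$.

At any admissible price, a customer accepts with probability at least $\frac12$ and pays at most $\frac12$ in expectation. So all arcs are open, and a zone that contains an origin of group $r$ has all of $E_r$ in its territory. Territories are disjoint, so every policy has at most $n\le m$ zones.

*Step 3: a satisfiable formula.* Post price $1$ on every arc. This is fair for every $W$ and gives $\lambda_i=a_i$. Fix a satisfying assignment. In gadget $(r,r')$, send vehicles from each variable to its false literal, and from each clause to one of its true literals. Send them from false literals to group $r$ and from true literals to group $r'$, choosing origin $i$ within the group with probability proportional to $a_iw_i$. Vehicles that reach an origin wait there.

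Each group now lies in its own zone. The zone of group $r$ has an invariant measure with $v_i=a_iw_i$ at its origins, and a vehicle makes three trips between consecutive origins. Its load is therefore $(w^r,\nu_r)$ with $\nu_r\le3\tau\beta$, and $Q_{k_r}(w^r,\nu_r)\le1+3\tau\beta$. Place $k_r$ vehicles in it. All moves used are free, so (A.2) and (B.1) give

$$\mathcal R^*_K(\alpha)\ge\frac\beta{1+3\tau\beta}.$$

*Step 4: an unsatisfiable formula.* We show that every static policy, fair or not, earns at most $1$. Let $x=(p,\Pi,y)$ be the sum of the plans in Lemma A.3(ii). In $x$, the fares of group $r$ are at most $P_r:=\sum_{i\in\text{group }r}a_i\Pi_i$.

Call a group *blocked* if at one of its entrances $\theta$ vanishes on all free moves. If group $r$ is blocked, that entrance receives flow at least $P_r/|E_r|$. It has no outgoing arc, so this flow leaves by moves of cost $M$. These moves cost at least $P_r$, which cancels the fares of the group. Different groups have different entrances, so no cost is counted twice.

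Suppose that two distinct zones $C$ and $C'$ contain origins of unblocked groups $r$ and $r'$. Their territories are disjoint, so $r\ne r'$, say $r<r'$. In gadget $(r,r')$, the territory of $C$ contains a literal of every variable, and the territory of $C'$ contains a literal of every clause. By disjointness, the literals in the territory of $C'$ include no complementary pair. Making them true satisfies the formula, which is a contradiction.

Hence all origins of unblocked groups with $\Pi_i>0$ lie in a single zone. If there are none, then $f(x)\le0$. Otherwise let that zone have $k\le K$ vehicles and a plan with load $(\Pi',\nu')$. By (B.1) and Lemma A.1,

$$f(x)\le a\cdot\Pi'\le Q_K(\Pi',0)\le Q_k(\Pi',\nu')=1.$$

*Step 5: conclusion.* Both $N$ and $B$ are polynomial in the size of the formula. Run an efficient $\rho$-approximation with a small constant $\varepsilon$. By the choice of $\tau$, the policy it returns earns more than $1$ exactly when the formula is satisfiable. By Lemma A.3(i), this can be checked in polynomial time. □

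## C Proofs for Section 3

Under a lottery policy, the accepting customers still form Poisson streams. Lemmas A.3 and A.4 therefore hold for lottery policies, with $\lambda_{ij}$ and $\lambda_{ij}p_{ij}$ replaced by their expectations.

### C.1 The guarantees

Let $\sigma:=p_{\max}/n$. For $t\in\{0,\dots,n-N\}$, let $\mathcal L_i(t)$ be the set of admissible price lists at origin $i$ in which every $T_{ij}p_{ij}/d_{ij}$ is a multiple of $\sigma$ and $u_i\in[t\sigma,t\sigma+W]$. Any choice of one list from each $\mathcal L_i(t)$ is origin-fair.

**Lemma C.1 (Rounding).** *Each $\mathcal L_i(t)$ is nonempty. For every origin-fair $p$ there are $t$ and $p'\in\prod_i\mathcal L_i(t)$ with $|p'_{ij}-p_{ij}|\le d_{ij}h_n$.*

*Proof.* Put $g_{ij}:=T_{ij}p_{ij}/(d_{ij}\sigma)\in[0,nT_{ij}]$. Integer vectors in these ranges attain every sum from $0$ to $\sum_j\lfloor nT_{ij}\rfloor\ge n-N$, which proves the first claim.

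Let $U_i:=\sum_jg_{ij}$ and $\underline U:=\min_iU_i$, and define

$$U'_i:=\min\{\lfloor\underline U\rfloor+\lfloor U_i-\underline U\rfloor,\ n-N\},\qquad t:=\min_iU'_i .$$

Then $0\le U'_i-t\le W/\sigma$. Both $U'_i$ and $\sum_j\lfloor g_{ij}\rfloor$ lie in $[U_i-N-1,U_i]$. Starting from the entries $\lfloor g_{ij}\rfloor$, at most $N+1$ unit steps within the allowed ranges reach the sum $U'_i$. So each entry ends within $N+2$ of $g_{ij}$. □

*Proof of Theorem 3.1.* Fix $t$. A *mixed plan* has a weight $\Pi_{iL}\ge0$ for each origin $i$ and each list $L\in\mathcal L_i(t)$, together with empty flows $y\ge0$. Its weights $\Pi_i$, loaded flows, and fares are the corresponding sums over $L$, and it must satisfy balance.

There may be exponentially many lists, but they have a compact description. For each origin, form a layered graph whose nodes record how many of its arcs have been priced and the sum of the integers $g_{ij}$ chosen so far. An edge chooses the price of the next arc. The graph has at most $N(n+1)^2$ edges, and the lists are its paths from the initial node to the final nodes with sum in $[t,t+W/\sigma]$.

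The weight $\Pi_i$, the loaded flows, and the fares are linear in the edge flows. Any flow decomposes into at most as many paths as there are edges. So mixed plans are described by polynomially many variables and linear constraints.

(a) For each $t$, maximize the value over the mixed plans with $Q_K\le1$, which is a convex program. For any origin-fair policy, the proof of Theorem 1.3 gives a plan with the same prices, $Q_K\le1$, and value at least $\rho_K(m)\mathcal R_K(p,\theta)$. By Lemmas C.1 and A.5, the best of the programs has value at least $\rho_K(m)\mathcal R^{\mathrm o*}_K(\alpha)-\mathcal E(h_n)$.

Show list $L$ at origin $i$ with probability $\Pi_{iL}/\Pi_i$, using any list of $\mathcal L_i(t)$ if $\Pi_i=0$. This lottery is fair, and by Lemma A.4 it earns at least the value of the program.

(b) Replace $Q_K\le1$ by $\Psi\le1$, which gives a linear program for each $t$. By Lemma A.1(iii), the sum of the plans in Lemma A.3(ii) satisfies $\Pi_i\le1$ and $\sum_i\Pi_i+\nu\le K$. Hence it has $\Psi\le\min\{K,N+1\}$. Scaling it and applying Lemmas C.1 and A.5 shows that the best linear program has at least the claimed value.

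Decompose an optimal solution into lists, and find an optimal vertex of the program in the variables $(\Pi_{iL},y_{ij})$ restricted to these lists. We use the classical counting argument for Markov decision processes (Manne, 1960). If the vertex is nonzero, let $S$ be the set of locations $i$ with a positive variable $\Pi_{iL}$ or $y_{ij}$. By balance, no flow enters a location outside $S$. So on the positive variables the balance equations outside $S$ vanish, and those inside $S$ sum to zero. Together with $\Psi=1$, this leaves at most $|S|$ independent equations.

The vertex therefore has at most $|S|$ positive variables, so each origin uses at most one list. It is an ordinary plan with $Q_K\le\Psi\le1$, and Lemma A.4 applies.

Under linear demand, a polynomial $n$ makes $\mathcal E(h_n)\le\varepsilon/2$. The programs in (a) are then solved as in the proof of Corollary 1.4(a). □

### C.2 Hardness

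*Proof of Theorem 3.2(a).* Use the instances of Appendix B. The policy in Step 3 is origin-fair. Step 4 uses prices only through the two bounds of $\frac12$ in Step 2, and both hold for lotteries. □

For (b) we use the theorem of Fortune et al. (1980). Given a directed graph $H$ with distinct vertices $s,t,s',t'$, it is NP-complete to decide whether there are vertex-disjoint paths from $s$ to $t$ and from $s'$ to $t'$. We may assume that $H$ is simple and that no edge leaves $t$ or $t'$. After inserting binary trees, we may also assume that all out-degrees are at most two. Amplifying a gap with many copies of this problem is a known device, used for long directed cycles by Björklund et al. (2004).

*Proof of Theorem 3.2(b).*

*Step 1: the network.* Let $H$ have $n_H$ vertices. Take $M$ copies $H_1,\dots,H_M$, *terminals* $o_1,\dots,o_M$, and two dead ends with no outgoing arcs. Thus $N=M(n_H+1)+2$. Put $\delta:=N^{-2}$.

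The *transit arcs* are the edges of the copies, the arcs $(t_r,o_r)$, and the arcs $(t'_r,s_{r+1})$ with $s_{M+1}:=s_1$. Add transit arcs to the dead ends until every vertex of every copy has exactly two outgoing arcs. Each terminal has two outgoing arcs. The data are:

| arc | $\Lambda$ | $b$ |
|---|---|---|
| transit | $1/\delta$ | $\delta^2$ |
| $(o_r,s'_r)$ | $2(1-\delta)$ | $2$ |
| $(o_r,s_1)$ | $4\delta/3$ | $4$ |

Let $d_{ij}=1$, $p_{\max}=2$, and $W=0$. Every trip has mean $\delta$, and every empty move costs $3/\delta$.

*Step 2: the paths exist.* Post price $1$ on both arcs of each terminal, which gives demand rates $1-\delta$ and $\delta$. At each vertex of a copy, post $0$ on one arc and $2$ on the other. Choose the arcs of price $0$ to follow the two disjoint paths and the arcs $(t_r,o_r)$ and $(t'_r,s_{r+1})$. Every average price is $1$, so these prices are origin-fair. Let $\theta=0$.

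Between consecutive visits to $s_1$, a vehicle visits each location at most once, and it visits $o_r$ with probability $(1-\delta)^{r-1}\ge1-1/N$. Normalize the invariant measure to $1$ at $s_1$. Then each terminal has $w_i\le1$, the other $w_i$ sum to at most $1/N$, and $\nu\le1/N$. By Lemma A.1, $Q_K\le(M+K-1)/K+2/N$. So (A.2) gives

$$\mathcal R^{\mathrm o*}_K(1)\ge\Big(1-\frac3N\Big)\frac{MK}{M+K-1}.\tag{C.1}$$

*Step 3: the paths do not exist.* We show that every origin-fair policy earns at most $1+3/N$. Let $u$ be its common average price. Let $x$ be the sum of its plans in Lemma A.3(ii), so that $\Pi_i\le1$. The transit arcs collect at most $2N\delta=2/N$ in total. If $u<\delta^2$, each terminal collects at most $2u$, and the bound follows.

Let $u\ge\delta^2$. Then every vertex of a copy has at most one open arc. Let $R$ be the set of locations reachable from $s_1$ along open arcs. We claim that $R$ contains at most one terminal.

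Follow the unique open walk from $s_1$. If it meets no terminal, the claim holds. Otherwise let $o_r$ be the first terminal it meets. Just before $o_r$, the walk follows a path $P$ from $s_r$ to $t_r$ inside $H_r$, and $P$ avoids $t'_r$.

The arcs of $o_r$ lead only to $s_1$ and $s'_r$. If the open walk from $s'_r$ meets $P$, it follows $P$ to $t_r$ and leaves $H_r$. So if it reached $t'_r$ inside $H_r$, it would be disjoint from $P$, which is impossible by assumption. It therefore stays in $H_r$, stops at a dead end, or returns to $o_r$. This proves the claim.

At any admissible prices, a terminal $i$ collects at most $(1+\delta/3)\Pi_i$ and sends flow at least $2\delta\Pi_i/3$ to $s_1\in R$. No loaded flow leaves $R$, so by balance all flow entering $R$ is matched by empty flow leaving it. Repositioning thus costs at least $2\Pi_i$ for each terminal $i\notin R$, which cancels the fares of that terminal. Hence

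$$f(x)\le1+\frac\delta3+\frac2N\le1+\frac3N.\tag{C.2}$$

*Step 4: conclusion.* For fixed $K$, as $M\to\infty$ the bound (C.1) tends to $K$ and the bound (C.2) tends to $1$, uniformly in $H$. If $\rho>1/K$, choose $M$ to be a large constant and $\varepsilon$ a small one. An efficient $\rho$-approximation, followed by Lemma A.3(i), then separates the two cases.

For the second claim we may assume $\kappa\le1$. Take $K=N^2$ and an integer $M\ge(7(n_H+3))^{1/\kappa}$ that is polynomial in $n_H$. The right side of (C.1) is at least $M/2\ge N/(2(n_H+3))$. With $\varepsilon=1$, an $N^{\kappa-1}$-approximation therefore earns at least $5/2$ when the paths exist. By (C.2), it earns less than $2$ when they do not. □

## References

S. Banerjee, D. Freund, and T. Lykouris. Pricing and optimization in shared vehicle systems: An approximation framework. *Operations Research*, 70(3):1783–1805, 2022.

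A. D. Barbour. Networks of queues and the method of stages. *Advances in Applied Probability*, 8(3):584–591, 1976.

F. Baskett, K. M. Chandy, R. R. Muntz, and F. G. Palacios. Open, closed, and mixed networks of queues with different classes of customers. *Journal of the ACM*, 22(2):248–260, 1975.

S. Benjaafar and X. Shen. Pricing in on-demand and one-way vehicle-sharing networks. *Operations Research*, 71:1596–1609, 2023.

A. Björklund, T. Husfeldt, and S. Khanna. Approximating longest directed paths and cycles. In *Proceedings of ICALP*, 2004.

A. N. Elmachtoub and H. Kim. Fair fares for vehicle sharing systems. *Operations Research*, 2026. doi: 10.1287/opre.2024.1043.

A. N. Elmachtoub and J. Shi. Tight guarantees for static policies in vehicle sharing networks. arXiv:2610.13089, 2026.

S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10(2):111–121, 1980.

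W. J. Gordon and G. F. Newell. Closed queuing systems with exponential servers. *Operations Research*, 15(2):254–265, 1967.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

J. R. Kenevan and A. K. von Mayrhauser. Convexity and concavity properties of analytic queuing models for computer systems. In *Performance '84*, 1984.

H. Kim. Additional notes on "Fair fares for vehicle sharing systems". Manuscript, November 2026.

A. S. Manne. Linear programming and sequential decisions. *Management Science*, 6(3):259–267, 1960.

J. G. Shanthikumar and D. D. Yao. The preservation of likelihood ratio ordering under convolution. *Stochastic Processes and their Applications*, 23:259–267, 1986.

J. G. Shanthikumar and D. D. Yao. Strong stochastic convexity: Closure properties and applications. *Journal of Applied Probability*, 28(1):131–145, 1991.

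P. van 't Hof, D. Paulusma, and G. J. Woeginger. Partitioning graphs into connected parts. *Theoretical Computer Science*, 410:4834–4843, 2009.

A. Waserhole and V. Jost. Pricing in vehicle sharing systems: Optimization in queuing networks with product forms. *EURO Journal on Transportation and Logistics*, 5(3):293–320, 2016.
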